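\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{defi}{Definition}

\title{Convex-Submodular Minimax Optimization Beyond $1-1/e$:\\ The Case of Bounded Reweighting}
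\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a convex-submodular minimax problem, one player picks a point of a convex set and an adversary then maximizes a monotone submodular function over a matroid. The best possible approximation ratio for the first player is $1-1/e$ in general, the same as for the adversary. We show that the two ratios differ by a constant, in every dimension, when the first player acts by reweighting submodular functions within a bounded range. We consider objectives given as sums of components. Each component has a type, consisting of the range of its weight (possibly unbounded) and a bound on its curvature. For every finite set of types we determine the optimal ratio exactly, as the value of a two-dimensional convex program. Weights that vary by a factor of two give about $0.737$. Minimax curriculum learning with non-negative convex losses gives $e/(e+1)\approx0.731$. In both cases the optimal value remains hard to approximate beyond $1-1/e$. For bounded Lipschitz instances with access to the components, a randomized descent-ascent method attains the optimal ratio with additive error $\epsilon$ in $\mathcal{O}(1/\epsilon^2)$ iterations, with polynomial dependence on the other parameters. The method runs on a lifted domain that tracks the product of the two players' strategies. Improving the ratio by any constant requires exponentially many queries, and is impossible in deterministic polynomial time on explicit instances unless $\mathrm{P}=\mathrm{NP}$.
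\end{abstract}

\section{Introduction}

Many problems in robust learning are games between a continuous decision and a combinatorial adversary. A learner fits a model while an adversary selects a difficult and diverse batch of examples \citep{zhou}. An attacker changes the importance of users while a recommender selects items. \citet{adibi} gave a common framework for such games, the \emph{convex-submodular minimax problem}
\begin{equation}\label{eq:main}
\OPT=\min_{\x\in\X}\bar\phi(\x),\qquad \bar\phi(\x)=\max_{S\in\I}f(\x,S).
\end{equation}
Here $\X\subset\mathbb{R}^d$ is compact and convex, and $\I$ is a matroid of rank $k$ on a ground set $V$ of size $n$. The function $f\geq0$ is convex in $\x$, and monotone and submodular in $S$. The goal is a point $\hat\x$ with $\alpha\bar\phi(\hat\x)\le\OPT+\epsilon$, for $\alpha$ as large as possible. They obtained $\alpha=1-1/e$ for cardinality constraints and gave a matching hardness result. \citet{zhang} later reached $1-1/e$ for all matroids.

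\citet{adibi} also observed that the hardness of \eqref{eq:main} is not inherited from the inner maximization. The minimizer only has to output $\x$. If $f$ ignores $\x$, then every point is optimal, however hard the inner problem is. Their hard instances lie at the opposite extreme, where $\x$ can switch submodular functions on and off entirely. Many models lie between these extremes. In curriculum learning, the submodular term is fixed and only a modular term depends on $\x$. In reweighting models with bounded likelihood ratios, each submodular term is scaled by a bounded factor. The inner problem in these models is as hard as ever. How much of that hardness does the minimizer have to pay for?

We answer this question exactly for objectives of the form
\begin{equation}\label{eq:model}
f(\x,S)=f_0(\x)+\sum_{u=1}^m f_u(\x,S),
\end{equation}
where $f_0$ is a convex regularizer and each component $f_u$ has a \emph{type} $(\Gamma,\kappa)$. The number $\kappa$ bounds the curvature of $f_u(\x,\cdot)$. If $\Gamma<\infty$, the component is a fixed submodular function multiplied by a convex weight with values in $[1,\Gamma]$. If $\Gamma=\infty$, its dependence on $\x$ is only required to be convex. The general problem \eqref{eq:main} corresponds to the single type $(\infty,1)$.

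\begin{table}[t]
\caption{Optimal ratios for the minimizer under a matroid constraint, when the dimension is unrestricted. The inner ratio is the threshold for approximating $\bar\phi(\x)$. The earlier guarantee is the better of $1-1/e$ and the trivial ratio $1/\Gamma$. Decimals are rounded.}\label{tab:1}
\vspace{2mm}
\centering\small
\begin{tabular}{llccc}
\toprule
Model & Types & Inner ratio & Earlier guarantee & Optimal ratio\\
\midrule
General & $(\infty,1)$ & $0.632$ & $0.632$ & $0.632$\\
Weights in $[1,5]$ & $(5,1)$ & $0.632$ & $0.632$ & $0.666$\\
Weights in $[1,2]$ & $(2,1)$ & $0.632$ & $0.632$ & $0.737$\\
Weights in $[1,1.5]$ & $(1.5,1)$ & $0.632$ & $0.667$ & $0.794$\\
Curriculum learning & $(1,1),(\infty,0)$ & $0.632$ & $0.632$ & $e/(e+1)\approx0.731$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our Contributions}

To each finite set $\T$ of types we associate an explicit number $\alpha(\T)$ (Definition~\ref{def:alpha}). We prove that it is the approximation threshold of Problem~\eqref{eq:main} for objectives with types in $\T$. Table~\ref{tab:1} lists some values.

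\vspace{3mm}
\noindent\textbf{Thresholds and hardness results.} Theorem~\ref{thm:hard} shows that beating $\alpha(\T)$ by a constant takes exponentially many queries and is NP-hard on explicit instances. This already holds for a cardinality constraint and an objective that is affine in $\x$. Corollary~\ref{cor:gap} says precisely when the minimizer's threshold exceeds that of the inner problem. Apart from the purely modular case, this happens if and only if every type of largest curvature has finite range. Proposition~\ref{prop:values} shows that the product form of the components matters. A bound on the variation of the values of $f$ alone gives no improvement over the earlier guarantees.

\vspace{3mm}
\noindent\textbf{An optimal algorithm for every finite set of types.} We introduce Lifted Descent-Ascent (LDA). For bounded Lipschitz instances with access to the components, it attains $\alpha(\T)$ under any matroid constraint (Theorem~\ref{thm:alg}). The ratio does not depend on $d$, $m$, $n$ or the shape of $\X$. The number of iterations is $\mathcal{O}(1/\epsilon^2)$, with a constant that is polynomial in the other parameters and independent of $d$. Besides a point $\x$ and a fractional set $\y$, LDA keeps one vector $\z_u$ for each component. This vector estimates the product of two unknowns: the optimal weight of the component, suitably rescaled, and the indicator vector of the adversary's set. It yields an upper bound on each component that is sharper exactly when the optimum puts less weight on that component than the algorithm does.

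\subsection{Related Work}

The closest works are \citet{adibi} and \citet{zhang}, which treat Problem~\eqref{eq:main} without structural assumptions. \citet{zhou} analyze minimax curriculum learning through the curvature of the inner objective. All these guarantees come from an approximation ratio for the inner problem, so they cannot exceed its threshold. That threshold is $1-1/e$ in general \citep{nw,feige,ccpv} and $1-\kappa/e$ for curvature $\kappa$ \citep{svw}. Robust submodular maximization \citep{krause,staib} takes the side of the maximizer. There $1-1/e$ cannot be beaten even with constant weights. \citet{mualem} study games in which both players choose sets, and ask their algorithms to approximate the value as well.

We use several known ideas. Averaging gradients along a ray with exponential weights is the non-oblivious technique of \citet{fw}, \citet{mitra} and \citet{zhang}. Splitting off a modular part is due to \citet{svw}. In the special case of curriculum learning, their algorithm combined with subgradient descent would also lead to the ratio $e/(e+1)$. The lifting is used for the types with $1<\Gamma<\infty$. Representing a product by a new variable goes back to \citet{mccormick}, and our regret analysis is standard \citep{zinkevich,njls}. The lower bounds combine the hidden coordinate of \citet{adibi} with hidden-set constructions \citep{nw,vondrak}, the coverage instances of \citet{feige}, and a pruning argument from the theory of membership comparable sets \citep{ogihara,bks}. To our knowledge, the thresholds, the two-segment certificate of Section~\ref{sec:alg} and the matching instances are new.

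\section{Convex-Submodular Minimax Optimization with Reweighting}

We use the notion of optimality of \citet{adibi}.

\begin{defi}
A point $\hat\x\in\X$ is an $(\alpha,\epsilon)$-approximate minimax solution if $\alpha\bar\phi(\hat\x)\le\OPT+\epsilon$.
\end{defi}

Let $g$ be monotone and submodular with $g(\emptyset)=0$. It has \emph{curvature at most $\kappa$} if $g(V)-g(V\setminus\{i\})\ge(1-\kappa)g(\{i\})$ for all $i\in V$. The value $\kappa=1$ imposes no restriction, and $\kappa=0$ means that $g$ is modular.

\begin{defi}
A \emph{component} is a function $f_u(\x,S)$ that is convex in $\x$, monotone and submodular in $S$, and zero at $S=\emptyset$. It has \emph{type} $(\Gamma,\kappa)\in[1,\infty]\times[0,1]$ if:
\begin{enumerate}
\item[(i)] $f_u(\x,\cdot)$ has curvature at most $\kappa$ for every $\x\in\X$;
\item[(ii)] in case $\Gamma<\infty$, we have $f_u(\x,S)=w_u(\x)g_u(S)$ for a set function $g_u$ and a convex function $w_u:\X\to[1,\Gamma]$.
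\end{enumerate}
Let $\T$ be a finite nonempty set of types. A \emph{$\T$-instance} is an instance of \eqref{eq:main} of the form \eqref{eq:model}, where $f_0\ge0$ is convex and each $f_u$ has a type $(\Gamma_u,\kappa_u)\in\T$.
\end{defi}

Since $g_u$ can be rescaled, only the ratio between the largest and smallest weight matters. Different components may have very different scales. To describe the threshold, let
\[
\beta(q)=\int_0^1e^{q(s-1)}\,ds=\frac{1-e^{-q}}{q},\qquad\beta(0)=1.
\]
On $[0,1]$ this function is convex and decreases strictly from $1$ to $1-1/e$.

\begin{defi}\label{def:alpha}
Let $C(\T)\subset[0,1]^2$ be the convex hull of the following points:
\begin{align}
\Big(\frac{1}{q+(1-q)\Gamma},\ 1-\kappa+\kappa\beta(q)\Big)&\qquad\text{for }(\Gamma,\kappa)\in\T,\ \Gamma<\infty,\ q\in[0,1],\label{eq:curve}\\
\big(0,\ 1-\kappa/e\big)&\qquad\text{for }(\infty,\kappa)\in\T.\label{eq:point}
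\end{align}
The \emph{threshold} of $\T$ is $\alpha(\T)=\min\{\max(a,b):(a,b)\in C(\T)\}$.
\end{defi}

The set $C(\T)$ is compact, and $1-1/e\le\alpha(\T)\le1$. The formula can be read as follows. Suppose that the adversary's best set is one of many indistinguishable candidates, and that a fraction $q$ of them use a given component. The optimal point gives the component weight $1$ if the true set uses it, and weight $\Gamma$ otherwise. A minimizer who does not know the true set plays the average weight $q+(1-q)\Gamma$. The first coordinate in \eqref{eq:curve} is what the true set earns against the optimal point, relative to what it earns against the average. The second coordinate is what a mixture of all candidates earns on the same scale. Our first result shows that this situation can be realized.

A \emph{query} at $(\x,S)$ returns the values and $\x$-subgradients of $f_0$, of all components, and of their weights. The set $S$ need not be feasible.

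\begin{theorem}\label{thm:hard}
Fix a finite set $\T$ of types and a constant $0<\delta\le1-\alpha(\T)$. Consider the task of finding an $(\alpha(\T)+\delta,\delta/4)$-approximate minimax solution of a $\T$-instance.
\begin{enumerate}
\item[(i)] A randomized algorithm that succeeds with probability greater than $\delta$ on every instance needs $e^{\Omega(n)}$ queries in the worst case.
\item[(ii)] There is a family of explicitly described instances, with queries computable in polynomial time, on which a deterministic polynomial-time algorithm would imply $\mathrm{P}=\mathrm{NP}$. A randomized one with success probability $2/3$ would imply $\mathrm{RP}=\mathrm{NP}$.
\end{enumerate}
Both statements hold when $\I$ is a cardinality constraint, $\X$ is a simplex, $f$ is affine in $\x$, $f_0=0$, and $d$ and $m$ depend only on $\T$ and $\delta$.
\end{theorem}

Section~\ref{sec:alg} shows that $\alpha(\T)$ is attained. We next compare it with the threshold for the value of the game.

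\begin{corollary}\label{cor:gap}
Let $\bar\kappa$ be the largest curvature in a finite set $\T$ of types, and suppose $\bar\kappa>0$. Approximating $\OPT$ or $\bar\phi(\x)$ on $\T$-instances with a constant ratio above $1-\bar\kappa/e$ needs $e^{\Omega(n)}$ queries. On the other hand, $\alpha(\T)>1-\bar\kappa/e$ if and only if $(\infty,\bar\kappa)\notin\T$.
\end{corollary}

Thus the minimizer can often guarantee a better ratio than it can achieve when evaluating its own solution. This is not simply because $\x$ has a limited effect on the values of $f$.

\begin{proposition}\label{prop:values}
Let $1<\Gamma<\infty$. Consider the instances of \eqref{eq:main} that satisfy $f(\x,S)\le\Gamma f(\x',S)$ for all $\x,\x'\in\X$ and $S\subseteq V$. With value and subgradient queries to $f$, the lower bound in Theorem~\ref{thm:hard}(i) holds for this class, with $\max\{1/\Gamma,1-1/e\}$ in place of $\alpha(\T)$.
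\end{proposition}

All three statements are proved in the Appendix.

\section{Algorithms}\label{sec:alg}

We first describe a subroutine that bounds a component by an affine function, and then the algorithm. Let $\K=\mathrm{conv}\{\one_S:S\in\I\}$. Let $F(\x,\y)$ and $F_u(\x,\y)$ be the multilinear extensions of $f$ and $f_u$. These are the expected values on a set that contains each $i$ independently with probability $y_i$. By pipage rounding \citep{ccpv},
\begin{equation}\label{eq:pipage}
F(\x,\y)\le\bar\phi(\x)\qquad\text{for all }\x\in\X,\ \y\in\K.
\end{equation}

Apply the minimax theorem to $\nu a+(1-\nu)b$, with $\nu\in[0,1]$ and $(a,b)\in C(\T)$, and divide by $\alpha(\T)$. This gives constants $\lambda,\mu\ge0$, depending only on $\T$, such that
\begin{equation}\label{eq:dual}
\lambda+\mu=\frac1{\alpha(\T)},\qquad\lambda a+\mu b\ge1\quad\text{for all }(a,b)\in C(\T).
\end{equation}

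\noindent\textbf{The lifted domain.} If $1<\Gamma_u<\infty$, put
\[
p_u(\x)=\frac{\Gamma_u-w_u(\x)}{\Gamma_u-1},\qquad\text{so that}\qquad w_u(\x)=p_u(\x)+(1-p_u(\x))\Gamma_u.
\]
Otherwise put $p_u\equiv1$. Each $p_u$ is concave with values in $[0,1]$. The algorithm works on the convex set
\[
\Z=\{(\x,\y,\z_1,\dots,\z_m):\ \x\in\X,\ \y\in\K,\ \mathbf{0}\le\z_u\le\y\text{ for all }u\}.
\]
A pair of strategies $\x'\in\X$ and $O\in\I$ is represented by the point
\[
\xi(\x',O)=\big(\x',\ \one_O,\ p_1(\x')\one_O,\dots,p_m(\x')\one_O\big)\in\Z.
\]

\noindent\textbf{Certificate subroutine.} Fix $\xi\in\Z$ and a component $u$ of type $(\Gamma,\kappa)$. Write $g=f_u(\x,\cdot)$, $p=p_u(\x)$ and $\z=\z_u$. Decompose
\[
g(S)=\ip{\cc}{\one_S}+h(S),\qquad c_i=g(V)-g(V\setminus\{i\}).
\]
Then $h$ is monotone and submodular, and $h(\emptyset)=0$. For $\vv\in\mathbb{R}_+^n$, let $H(\vv)=\E\,h(R_\vv)$, where $R_\vv$ contains each $i$ independently with probability $1-e^{-v_i}$.

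The usual non-oblivious bound follows the straight path from $\mathbf{0}$ to $\y$:
\[
\Psi^0(\y')=\int_0^1e^{s-1}\big[H(s\y)+\ip{\nabla H(s\y)}{\y'}\big]\,ds.
\]
Our bound follows two segments, first from $\mathbf{0}$ to $\y-\z$ and then on to $\y$. Let $\vv^-_s=s(\y-\z)$ and $\vv^+_s=\y-\z+s\z$, and define
\begin{align*}
\Psi^1(p',\y',\z')={}&\int_0^1e^{p(s-1)}\big[p'H(\vv^+_s)+\ip{\nabla H(\vv^+_s)}{\z'}\big]\,ds\\
&+e^{-p}\int_0^1e^{(1-p)(s-1)}\big[(1-p')H(\vv^-_s)+\ip{\nabla H(\vv^-_s)}{\y'-\z'}\big]\,ds.
\end{align*}
We use a mixture of the two bounds. Put $\sigma(p)=\beta(p)-e^{-p}\beta(1-p)$, which is non-negative because $\beta(p)\ge e^{-p}$. If $\Gamma\in\{1,\infty\}$, let $\tau=0$. Otherwise let $\tau$ be the largest number in $[0,1]$ with
\begin{equation}\label{eq:tau}
\mu\kappa\sigma(p)\,\tau\le\frac{\lambda(\Gamma-1)}{w_u(\x)}.
\end{equation}
The \emph{certificate} of component $u$ at $\xi$ is
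\[
\Psi_u(p',\y',\z')=\ip{\cc}{\y'}+(1-\tau)\Psi^0(\y')+\tau\Psi^1(p',\y',\z').
\]
It is affine in $(p',\y',\z')$. We denote its coefficients by $\partial_p\Psi_u$, $\nabla_\y\Psi_u$ and $\nabla_\z\Psi_u$.

\subsection{Lifted Descent-Ascent}

At $\xi\in\Z$ we move in the direction $D(\xi)$ with blocks
\begin{equation}\label{eq:field}
\begin{gathered}
D_\x=-\nabla f_0(\x)-\mu\sum_{u=1}^m\nabla_\x F_u(\x,\y)+\mu\sum_{u=1}^m\partial_p\Psi_u\,\nabla p_u(\x),\\
D_\y=\mu\sum_{u=1}^m\nabla_\y\Psi_u,\qquad D_{\z_u}=\mu\,\nabla_\z\Psi_u.
\end{gathered}
\end{equation}
Gradients in $\x$ stand for subgradients, or for supergradients in the case of $p_u$. The last sum in $D_\x$ is absent from ordinary descent-ascent. It makes the minimizer non-oblivious as well as the maximizer.

\begin{algorithm}[t]
\caption{Lifted Descent-Ascent (LDA)}\label{alg:lda}
\begin{algorithmic}
\State \textbf{Initialize} $\xi_1=(\x_1,\mathbf{0},\dots,\mathbf{0})$ with any $\x_1\in\X$.
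\For{$t=1$ to $T$}
\State Sample an unbiased estimate $\hat D_t$ of $D(\xi_t)$.
\State $\xi_{t+1}=\pi_\Z(\xi_t+\gamma\hat D_t)$
\EndFor
\State Return $\x_{sol}=\frac1T\sum_{t=1}^T\x_t$.
\end{algorithmic}
\end{algorithm}

To form the estimate $\hat D_t$, draw $s$ uniformly from $[0,1]$. For each component, draw one set $R_\vv$ at each of the points $s\y$, $\vv_s^-$ and $\vv_s^+$. Replace $H(\vv)$ by $h(R_\vv)$, and replace $\partial_iH(\vv)$ by $h(R_\vv\cup\{i\})-h(R_\vv)$. Finally, draw one set $S$ with independent marginals $\y$ and replace $\sum_u\nabla_\x F_u(\x,\y)$ by $\sum_u\nabla_\x f_u(\x,S)$. This takes $\mathcal{O}(n)$ evaluations of each component.

The Euclidean projection $\pi_\Z$ of a point $(\x^\circ,\y^\circ,\z^\circ_1,\dots,\z_m^\circ)$ is also tractable. We project $\x^\circ$ onto $\X$, choose $\y\in\K$ to minimize
\[
\sum_{i\in V}\Big[(y_i-y_i^\circ)^2+\sum_u(z^\circ_{u,i}-y_i)_+^2\Big],
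\]
and clip each $z^\circ_{u,i}$ to $[0,y_i]$. The middle step minimizes a separable convex piecewise quadratic function over a matroid polytope, which takes polynomial time \citep{groenevelt}.

\begin{assumption}\label{as:access}
The decomposition \eqref{eq:model} and the types of its components are known. We can make queries, project onto $\X$, and test membership in $\I$.
\end{assumption}

\begin{assumption}\label{as:bounds}
The diameter of $\X$ is at most $R$. For all $\x\in\X$ and $S\subseteq V$ we have $f(\x,V)\le B$, $\|\nabla f_0(\x)\|\le M$ and $\|\sum_{u=1}^m\nabla_\x f_u(\x,S)\|\le M$. Moreover, $\|\nabla p_u(\x)\|\le L$ for all $u$.
\end{assumption}

\begin{theorem}\label{thm:alg}
Let $\T$ be a finite set of types. Consider a $\T$-instance with any matroid constraint, under Assumptions~\ref{as:access} and~\ref{as:bounds}. Put
\[
\Delta=\sqrt{R^2+2k(m+1)},\qquad G=3M+2BL+3B\sqrt n.
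\]
After $T\ge9\Delta^2G^2/\epsilon^2$ iterations with step size $\gamma=\Delta/(G\sqrt T)$, the output of LDA satisfies
\[
\E\Big[\big(\alpha(\T)\,\bar\phi(\x_{sol})-\OPT\big)_+\Big]\le\epsilon.
\]
\end{theorem}

By Markov's inequality, running LDA with $\theta\epsilon$ in place of $\epsilon$ gives an $(\alpha(\T),\epsilon)$-approximate minimax solution with probability at least $1-\theta$. Together, Theorems~\ref{thm:hard} and~\ref{thm:alg} show that $\alpha(\T)$ is the exact threshold.

\section{Examples}

We now evaluate the threshold for two families of problems.

\vspace{2mm}
\noindent\textbf{Bounded reweighting.} Let $f(\x,S)=\sum_ux_ug_u(S)$, where $\X$ is any compact convex subset of $[1,\Gamma]^m$ and $1<\Gamma<\infty$. For example, $g_u(S)$ may be the best rating that user $u$ gives to an item of $S$, while an attacker changes the importance of users subject to a budget. If all curvatures are at most $\kappa>0$, then $\T=\{(\Gamma,\kappa)\}$.

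Both coordinates in \eqref{eq:curve} are convex in $q$. By Jensen's inequality, every point of $C(\T)$ is coordinatewise at least some point of the curve. The first coordinate increases from $1/\Gamma$ to $1$, and the second decreases from $1$ to $1-\kappa/e$. The threshold is therefore their common value at the crossing. For $\kappa=1$,
\[
\alpha(\T)=\frac{1-e^{-q}}{q},\qquad\text{where }q\in(0,1)\text{ solves }\quad q+(1-q)\Gamma=\frac{q}{1-e^{-q}}.
\]
This is strictly larger than both $1-1/e$ and $1/\Gamma$, and it tends to $1-1/e$ as $\Gamma\to\infty$.

\vspace{2mm}
\noindent\textbf{Minimax curriculum learning.} The objective of \citet{zhou} is $f(\x,S)=g(S)+\sum_{i\in S}\ell_i(\x)$. Here $g$ is a monotone submodular diversity score with $g(\emptyset)=0$, and $\ell_i$ is the loss on example $i$. For non-negative convex losses the types are $(1,1)$ and $(\infty,0)$.

More generally, let $\T=\{(1,1),(\infty,\kappa)\}$. The minimum in Definition~\ref{def:alpha} is attained on the segment from $(0,1-\kappa/e)$ to $(1,1-1/e)$, at the point where the coordinates agree. This gives
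\[
\alpha(\T)=\frac{e-\kappa}{e+1-\kappa}.
\]
For curriculum learning the threshold is thus $e/(e+1)$. The relative excess over $\OPT$ falls from $1/(e-1)\approx58\%$ to $1/e\approx37\%$, and no efficient algorithm can reduce it by a further constant.

\section{Conclusion}

We determined the approximation threshold of monotone convex-submodular minimax optimization for every finite set of weight ranges and curvature bounds. When the non-modular components have weights of bounded range, the minimizer beats $1-1/e$ by a constant that does not depend on the dimension. One lifted descent-ascent method attains all these thresholds. The method needs access to the individual components, and we have not optimized its iteration count. For components that are not of product form, such as rating matrices perturbed entry by entry, our results apply only with $\Gamma=\infty$. Proposition~\ref{prop:values} shows that some restriction of this kind is necessary. The thresholds for non-monotone components remain open.

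\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:hard}}

Write $\alpha=\alpha(\T)$. We build an instance out of $N$ blocks, one of which hides a good set. We show that a good minimax solution points to that block, and then that the block is hard to identify.

\subsubsection{The instance}

A minimizer in Definition~\ref{def:alpha} is a convex combination of at most three points of the forms \eqref{eq:curve} and \eqref{eq:point}. The point \eqref{eq:point} is a limit of points \eqref{eq:curve}, obtained by letting $\Gamma\to\infty$ and then $q\to1$. Also, a component of type $(\Gamma',\kappa')$ has every type $(\Gamma,\kappa)\ge(\Gamma',\kappa')$.

By continuity we can therefore choose at most three rational tuples $(\pi_r,\Gamma_r,\kappa_r,q_r)$ with the following properties. The $\pi_r$ are positive and sum to one, $1\le\Gamma_r<\infty$, $\kappa_r\in[0,1]$ and $q_r\in(0,1)$. Each $(\Gamma_r,\kappa_r)$ is coordinatewise at most some type in $\T$. Finally,
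\begin{equation}\label{eq:mixture}
\max\Big\{\sum_r\pi_ra_r,\ \sum_r\pi_rb_r\Big\}\le\alpha+\frac\delta8,
\end{equation}
where $a_r=1/(q_r+(1-q_r)\Gamma_r)$ and $b_r=1-\kappa_r+\kappa_r\beta(q_r)$. Let $N=\lceil8/\delta^2\rceil$, and fix a constant $0<\eta\le\delta\min_rq_r/(8N)$.

A \emph{block} with budget $k$ is a monotone submodular function $h$ with values in $[0,1]$, such that $h(\emptyset)=0$ and $h(\{i\})\le1/k$ for all $i$. In particular $h(S)\le|S|/k$. We call the block
\begin{itemize}
\item \emph{planted} if $h(A)\ge1-\eta$ for some set $A$ of size $k$;
\item \emph{plain} if $h(S)\le1-e^{-|S|/k}+\eta$ whenever $|S|\le k$.
\end{itemize}

Take blocks $h_1,\dots,h_N$ with a common budget $k$, on disjoint ground sets $V_1,\dots,V_N$. Let $V$ be their union, and write $S_j=S\cap V_j$. The constraint is $|S|\le k$, and $\X$ is the probability simplex in $\mathbb{R}^N$. For each $r$ and $J\subseteq[N]$ define
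\begin{align*}
w_{r,J}(\x)&=\Gamma_r-(\Gamma_r-1)\sum_{j\in J}x_j,\\
g_{r,J}(S)&=\kappa_r\Big(1-\prod_{j\in J}\big(1-h_j(S_j)\big)\Big)+(1-\kappa_r)\sum_{j\in J}\frac{|S_j|}{k}.
\end{align*}
Let $J\sim q$ mean that $J$ contains each index independently with probability $q$. The objective is
\begin{equation}\label{eq:instance}
f(\x,S)=\sum_r\frac{\pi_ra_r}{q_r}\ \E_{J\sim q_r}\big[w_{r,J}(\x)\,g_{r,J}(S)\big].
\end{equation}

If two set functions $P$ and $Q$ are non-negative, nonincreasing and supermodular, then so is $PQ$. Indeed, with $S'=S\cup\{i\}$,
\[
P(S)Q(S)-P(S')Q(S')=P(S)\big(Q(S)-Q(S')\big)+Q(S')\big(P(S)-P(S')\big),
\]
and every factor on the right is non-negative and nonincreasing in $S$. Hence $g_{r,J}$ is monotone and submodular. For $j\in J$, all marginal values of an element of $V_j$ lie in $[(1-\kappa_r)/k,1/k]$. All other elements have marginal value zero. So $g_{r,J}$ has curvature at most $\kappa_r$. The weight $w_{r,J}$ is affine with values in $[1,\Gamma_r]$. Absorbing the constant factors into $g_{r,J}$, we see that \eqref{eq:instance} is a $\T$-instance with $m\le3\cdot2^N$, for any choice of blocks.

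The next lemma controls sets that divide their budget between the planted block and the others.

\begin{lemma}\label{lem:shape}
For $a,\kappa\in[0,1]$ and $q\in(0,1]$, let
\[
\Phi_{a,q,\kappa}(\rho)=\kappa\Big[\frac{1-e^{-q\rho}}{q}+a(1-\rho)e^{-q\rho}\Big]+(1-\kappa)\big[a(1-\rho)+\rho\big].
\]
Every convex combination of such functions attains its maximum over $[0,1]$ at an endpoint.
\end{lemma}

\begin{proof}
For one such function, $\Phi'(\rho)=\kappa e^{-q\rho}[1-a-aq(1-\rho)]+(1-\kappa)(1-a)$. Therefore
\[
\big(e^\rho\Phi'(\rho)\big)'=\kappa e^{(1-q)\rho}\Big[(1-q)(1-a)+aq\big(1-(1-q)(1-\rho)\big)\Big]+(1-\kappa)(1-a)e^\rho\ge0.
\]
This inequality is preserved by convex combinations. So the derivative of a combination can change sign only from negative to positive.
\end{proof}

\begin{lemma}\label{lem:reveal}
Suppose that block $j$ is planted and all other blocks are plain. Then every $(\alpha+\delta,\delta/4)$-approximate minimax solution $\x$ of \eqref{eq:instance} has $x_j\ge\delta/4$.
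\end{lemma}

\begin{proof}
We first bound $\bar\phi(\x)$ from below. Let $A\subseteq V_j$ be the planted set. If $j\in J$, then $g_{r,J}(A)\ge1-\eta$. Moreover,
\[
\E_{J\sim q_r}[w_{r,J}(\x)\mid j\in J]=x_j+(1-x_j)/a_r.
\]
It follows that
\begin{equation}\label{eq:lower}
\bar\phi(\x)\ge f(\x,A)\ge(1-\eta)(1-x_j).
\end{equation}

Next we bound $\OPT$ using the vertex $\mathbf{e}_j$ of the simplex. By monotonicity it suffices to consider sets with $|S|=k$. Put $s_l=|S_l|/k$ and $\rho=\sum_{l\ne j}s_l$, so that $h_j(S_j)\le s_j=1-\rho$. Fix $r$ and drop it from the notation. Define
\[
\Pi=\E\prod_{l\in J\setminus\{j\}}\big(1-h_l(S_l)\big)=\prod_{l\ne j}\big(1-qh_l(S_l)\big).
\]
Each factor in the last product lies in $[0,1]$. Since block $l$ is plain, the factor is at least $1-q+qe^{-s_l}-\eta\ge e^{-qs_l}-\eta$, by convexity of the exponential. Hence
\begin{equation}\label{eq:Pi}
\Pi\ge e^{-q\rho}-N\eta.
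\end{equation}

The weight $w_J(\mathbf{e}_j)$ equals $1$ if $j\in J$, and $\Gamma$ otherwise. In $\E[w_J(\mathbf{e}_j)g_J(S)]$, the coefficient of $\kappa$ is therefore
\begin{align*}
q\big(1-(1-h_j(S_j))\Pi\big)+(1-q)\Gamma(1-\Pi)
&\le\frac{1-\Pi}{a}+q(1-\rho)\Pi\\
&\le\frac{1-e^{-q\rho}}{a}+q(1-\rho)e^{-q\rho}+\frac{N\eta}{a}.
\end{align*}
The second step uses \eqref{eq:Pi} and $0\le q(1-\rho)\le1/a$. The coefficient of $1-\kappa$ is $q(1-\rho)+q\rho/a$. Multiply by $\pi a/q$ and sum over $r$ to get
\[
f(\mathbf{e}_j,S)\le\sum_r\pi_r\Phi_{a_r,q_r,\kappa_r}(\rho)+\frac\delta8.
\]
The function $\Phi_{a_r,q_r,\kappa_r}$ equals $a_r$ at $0$ and $b_r$ at $1$. Lemma~\ref{lem:shape} and \eqref{eq:mixture} now give
\begin{equation}\label{eq:upper}
\OPT\le\alpha+\delta/4.
\end{equation}

Let $\x$ be an $(\alpha+\delta,\delta/4)$-approximate minimax solution. Since $\alpha+\delta\le1$, inequalities \eqref{eq:lower} and \eqref{eq:upper} yield
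\[
\alpha+\delta-\eta-x_j\le(\alpha+\delta)\bar\phi(\x)\le\alpha+\delta/2.
\]
Thus $x_j\ge\delta/2-\eta\ge\delta/4$.
\end{proof}

\subsubsection{Proof of part (i)}

Let each $V_j$ have $n_0=\lceil2k\ln(1/\eta)/\eta\rceil$ elements, so that $n=Nn_0=\Theta(k)$. Define $\chi(t)=e^{-t}$ on $[0,\eta]$ and $\chi(t)=e^{-\eta}(1+\eta-t)$ on $[\eta,1]$. This function is positive, decreasing, convex and $1$-Lipschitz, and $\chi(t)\le e^{-t}$. For a set $A\subseteq V_j$ of size $k$ and for $S\subseteq V_j$, put
\begin{align*}
h^0(S)&=\min\big\{1-\eta,\ 1-e^{-|S|/k}\big\},\\
h^A(S)&=\min\big\{1-\eta,\ 1-e^{-|S\setminus A|/k}\,\chi(|S\cap A|/k)\big\}.
\end{align*}
Both functions are blocks. This follows from the product rule above, since truncation preserves monotone submodularity. The block $h^0$ is plain. The block $h^A$ is planted, because $\chi(1)\le\eta$.

Fix $S\subseteq V_j$ and choose $A$ uniformly at random. If $|S|\ge k\ln(1/\eta)$, both functions equal $1-\eta$ at $S$. Otherwise $\E|S\cap A|\le\eta k/2$, and the functions agree at $S$ unless $|S\cap A|>\eta k$. Hoeffding's inequality for sampling without replacement gives
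\begin{equation}\label{eq:hide}
\Pr[h^A(S)\ne h^0(S)]\le e^{-\eta^2k/2}.
\end{equation}

Choose $j\in[N]$ uniformly. Let block $j$ be $h^A$ and let all other blocks be $h^0$. Consider an algorithm that makes at most $Q$ queries, and fix its random bits. Compare its run with a reference run in which every block is $h^0$. The answer to a query $(\x,S)$ depends on the blocks only through the numbers $h_l(S_l)$. Applying \eqref{eq:hide} to the queries of the reference run shows that the two runs coincide, except with probability at most $Qe^{-\eta^2k/2}$.

The output of the reference run does not depend on $j$, and at most $4/\delta$ of its coordinates are at least $\delta/4$.. By Lemma~\ref{lem:reveal}, the probability of success is at most
\[
\frac{4}{\delta N}+Qe^{-\eta^2k/2}\le\frac\delta2+Qe^{-\eta^2k/2}.
\]
The bound persists after averaging over the random bits. A success probability above $\delta$ thus requires $Q\ge(\delta/2)e^{\eta^2k/2}=e^{\Omega(n)}$. On these instances, the parameters $R,B,M,L$ of Assumption~\ref{as:bounds} are bounded in terms of $\T$ and $\delta$. \qed

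\subsubsection{Proof of part (ii)}

We use the following form of the hardness of maximum coverage. The construction is due to \citet{feige}, and the bound for all cardinalities is given by \citet{efs}.

\begin{quote}
For every constant $\eta>0$, a polynomial-time reduction maps a Boolean formula to an integer $k'$ and a family of subsets of a finite universe, each covering a $1/k'$ fraction of it. If the formula is satisfiable, some $k'$ of the subsets cover the universe. Otherwise, for every $t\le k'$, any $t$ of the subsets cover at most a $1-e^{-t/k'}+\eta$ fraction.
\end{quote}

The covered fraction is thus a block with budget $k'$. It is planted if the formula is satisfiable and plain if not.

Given $N$ formulas, we must first make their budgets $k_1,\dots,k_N$ equal. Let $k=\prod_jk_j$, which is polynomially bounded because $N$ is constant. Replace each element of block $j$ by $k/k_j$ copies. For a set $S$ of copies, let $y_i$ be the fraction of the copies of $i$ that belong to $S$. Define $h_j(S)$ as the multilinear extension of the covered fraction at $\y$. This is an explicit average of products and can be evaluated exactly in polynomial time.

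The partial derivatives of the extension are non-negative, nonincreasing, and at most $1/k_j$. So $h_j$ is a block with budget $k$. If the formula is satisfiable, all copies of a cover form a planted set. Suppose it is unsatisfiable and $|S|\le k$. Randomized pipage rounding \citep{ccpv} gives a random family $W$ with $|W|\le k_j$ and $\E|W|=\sum_iy_i=k_j|S|/k$, whose expected covered fraction is at least $h_j(S)$. By concavity,
\[
h_j(S)\le\E\big[1-e^{-|W|/k_j}\big]+\eta\le1-e^{-|S|/k}+\eta.
\]
So the block is plain.

Suppose that a deterministic polynomial-time algorithm solves the task. Run it on the instance \eqref{eq:instance} built from these blocks, and let $j$ index a smallest coordinate of its output. Then $x_j\le1/N<\delta/8$. By Lemma~\ref{lem:reveal}, formula $j$ cannot be the only satisfiable one among the $N$. Deleting it therefore preserves whether the list contains a satisfiable formula.

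This decides satisfiability. Start with a list containing the input formula. For each variable in turn, replace every formula in the list by its two restrictions, and apply the deletion rule until fewer than $N$ formulas remain. At the end all formulas are constants, and the input is satisfiable if and only if one of them is true. Each variable needs at most $N$ deletions. Hence $\mathrm{P}=\mathrm{NP}$.

For a randomized algorithm with success probability $2/3$, use the average of polynomially many independent outputs. If formula $j$ is the only satisfiable one, then coordinate $j$ of the average has mean at least $\delta/6$. It exceeds $\delta/8$ except with exponentially small probability, and in that case it is not a smallest coordinate. The procedure never accepts an unsatisfiable formula, so $\mathrm{RP}=\mathrm{NP}$. \qed

\subsection{Proof of Corollary~\ref{cor:gap}}

Let $f(\x,S)=\bar\kappa h(S)+(1-\bar\kappa)|S|/k$, where $h$ is $h^0$ or $h^A$ and $\eta$ is a small constant. This is a component of type $(\Gamma,\bar\kappa)$ for every $\Gamma$. Its maximum over $|S|\le k$ is at most $1-\bar\kappa/e$ in the first case and at least $1-\eta$ in the second. By \eqref{eq:hide}, distinguishing the cases takes $e^{\Omega(n)}$ queries. This recovers the lower bound of \citet{svw}.

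Every point $(a,b)\in C(\T)$ has $b\ge1-\bar\kappa/e$. If $(\infty,\bar\kappa)\in\T$, the point \eqref{eq:point} shows that $\alpha(\T)=1-\bar\kappa/e$. Otherwise, a generating point with $b=1-\bar\kappa/e$ must have the form \eqref{eq:curve} with $q=1$, and then $a=1$. The same conclusion holds for convex combinations. Thus $\max(a,b)>1-\bar\kappa/e$ throughout the compact set $C(\T)$. \qed

\subsection{Proof of Proposition~\ref{prop:values}}

Let $\alpha=\max\{1/\Gamma,1-1/e\}$, $N=\lceil8/\delta^2\rceil$ and $\eta=\delta/(8N)$. Use the same blocks, simplex and constraint as before. Put $w_l(\x)=1-(1-1/\Gamma)x_l$. Let $J(S)$ contain each $l\in[N]$ independently with probability $h_l(S_l)$, and define
\[
f(\x,S)=\E\max_{l\in J(S)}w_l(\x)=\int_0^1\Big(1-\prod_{l:\,w_l(\x)>\theta}\big(1-h_l(S_l)\big)\Big)\,d\theta,
\]
where an empty maximum is zero. The first expression is convex in $\x$. It also varies by at most a factor $\Gamma$, since $w_l\in[1/\Gamma,1]$. The second expression is monotone and submodular in $S$.

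Suppose that block $j$ is planted and the others are plain. The planted set gives \eqref{eq:lower}. For $|S|=k$, define $\rho$ and $\Pi$ as in Lemma~\ref{lem:reveal}, with $q=1$. Then
\[
f(\mathbf{e}_j,S)=1-\Pi+\frac{h_j(S_j)\,\Pi}{\Gamma}\le\Phi_{1/\Gamma,1,1}(\rho)+N\eta\le\alpha+\frac\delta8,
\]
by \eqref{eq:Pi} and Lemma~\ref{lem:shape}. So \eqref{eq:upper} holds, and the conclusion of Lemma~\ref{lem:reveal} follows. Values and subgradients again depend on the blocks only through the numbers $h_l(S_l)$. The proof of Theorem~\ref{thm:hard}(i) now applies unchanged. \qed

\subsection{Proof of Theorem~\ref{thm:alg}: Lifted Descent-Ascent (LDA) Convergence}

We begin with the properties of the certificate, in the notation of Section~\ref{sec:alg}.

\begin{lemma}\label{lem:cert}
For every $\xi\in\Z$ and every component $u$:
\begin{enumerate}
\item[(a)] $\Psi_u(p_u(\x),\y,\z_u)\le F_u(\x,\y)$;
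\item[(b)] $\partial_p\Psi_u\ge0$;
\item[(c)] for all $\x'\in\X$ and $O\subseteq V$, with $p'=p_u(\x')$,
\[
f_u(\x,O)\le\lambda f_u(\x',O)+\mu\,\Psi_u(p',\one_O,p'\one_O).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) At $(p',\y',\z')=(p,\y,\z)$, each integrand in $\Psi^0$ and $\Psi^1$ is a derivative in $s$. Since $H(\mathbf{0})=0$, we get
\begin{align*}
\Psi^0(\y)&=\big[e^{s-1}H(s\y)\big]_0^1=H(\y),\\
\Psi^1(p,\y,\z)&=\big[e^{p(s-1)}H(\vv_s^+)\big]_0^1+e^{-p}\big[e^{(1-p)(s-1)}H(\vv_s^-)\big]_0^1\\
&=H(\y)-e^{-p}H(\y-\z)+e^{-p}H(\y-\z)=H(\y).
\end{align*}
Because $1-e^{-y_i}\le y_i$ and $h$ is monotone, $H(\y)$ is at most the multilinear extension of $h$ at $\y$. Adding $\ip{\cc}{\y}$ proves (a).

(b) The coefficient of $p'$ in $\Psi^1$ is
\[
\int_0^1\Big[e^{p(s-1)}H(\vv_s^+)-e^{-p}e^{(1-p)(s-1)}H(\vv_s^-)\Big]\,ds.
\]
We have $\vv_s^+\ge\y-\z\ge\vv_s^-$, and $H$ is non-negative and monotone. Also $e^{p(s-1)}\ge e^{-p}\ge e^{-p}e^{(1-p)(s-1)}$. So the integrand is non-negative.

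(c) Differentiating $H$ gives $\partial_iH(\vv)=\E[h(R_\vv\cup\{i\})-h(R_\vv)]$. By monotonicity and submodularity, for every $\vv\ge\mathbf{0}$,
\[
h(O)\le\E\,h(R_\vv\cup O)\le H(\vv)+\ip{\nabla H(\vv)}{\one_O}.
\]
Inserting this into the integrals yields
\begin{align*}
\Psi^0(\one_O)&\ge(1-1/e)\,h(O),\\
\Psi^1(p',\one_O,p'\one_O)&\ge\big[p'\beta(p)+(1-p')e^{-p}\beta(1-p)\big]\,h(O).
\end{align*}
The last bracket lies in $[0,1]$. It is affine in $p'$ with slope $\sigma(p)$. At $p'=p$ it equals $(1-e^{-p})+(e^{-p}-e^{-1})=1-1/e$. Therefore
\[
\Psi_u(p',\one_O,p'\one_O)\ge\ip{\cc}{\one_O}+\theta h(O),\qquad\theta=1-1/e+\tau\sigma(p)(p'-p)\in[0,1].
\]
The curvature bound gives $\ip{\cc}{\one_O}\ge(1-\kappa)\sum_{i\in O}g(\{i\})\ge(1-\kappa)g(O)$, that is, $h(O)\le\kappa g(O)$. Hence
\begin{equation}\label{eq:theta}
\Psi_u(p',\one_O,p'\one_O)\ge g(O)-(1-\theta)h(O)\ge\big[1-\kappa/e+\kappa\tau\sigma(p)(p'-p)\big]\,g(O).
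\end{equation}
Recall that $g(O)=f_u(\x,O)$. We distinguish three cases.

\emph{Case $\Gamma=\infty$.} Here $\tau=0$. Applying \eqref{eq:dual} to the point \eqref{eq:point} gives $\mu(1-\kappa/e)\ge1$, and (c) follows from \eqref{eq:theta}.

\emph{Case $\Gamma=1$.} Here $\tau=0$ and $f_u(\x',O)=g(O)$. For every finite $\Gamma$, applying \eqref{eq:dual} to the point \eqref{eq:curve} with $q=1$ gives
\begin{equation}\label{eq:q1}
\lambda+\mu(1-\kappa/e)\ge1.
\end{equation}
Together with \eqref{eq:theta}, this proves (c).

\emph{Case $1<\Gamma<\infty$.} Let $w=w_u(\x)=p+(1-p)\Gamma$. Then
\[
f_u(\x',O)=\Big(1-\frac{(\Gamma-1)(p'-p)}{w}\Big)g(O).
\]
By \eqref{eq:theta}, the right-hand side of (c) is at least $E(p')\,g(O)$, where
\[
E(p')=\lambda+\mu(1-\kappa/e)+(p'-p)\Big(\mu\kappa\tau\sigma(p)-\frac{\lambda(\Gamma-1)}{w}\Big).
\]
By \eqref{eq:tau}, the slope of $E$ is at most zero. If the slope is zero, then $E(p')\ge1$ by \eqref{eq:q1}. If it is negative, then $\tau=1$ by the maximality of $\tau$. Using $w-(1-p)(\Gamma-1)=1$ and $1-1/e+(1-p)\sigma(p)=\beta(p)$, we find
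\[
E(p')\ge E(1)=\frac{\lambda}{p+(1-p)\Gamma}+\mu\big(1-\kappa+\kappa\beta(p)\big)\ge1.
\]
The last step is \eqref{eq:dual} for the point \eqref{eq:curve} with $q=p$.
\end{proof}

The next lemma reduces the problem to online linear optimization over $\Z$.

\begin{lemma}\label{lem:linear}
For all $\xi=(\x,\y,\z_1,\dots,\z_m)\in\Z$, $\x'\in\X$ and $O\in\I$,
\[
f(\x,O)\le\frac{\bar\phi(\x')}{\alpha(\T)}+\ip{D(\xi)}{\xi(\x',O)-\xi}.
\]
\end{lemma}

\begin{proof}
Write $p_u'=p_u(\x')$. Expand the affine function $\Psi_u$ around $(p_u(\x),\y,\z_u)$ and apply Lemma~\ref{lem:cert}(a):
\begin{align*}
\Psi_u(p_u',\one_O,p_u'\one_O)\le{}&F_u(\x,\y)+\partial_p\Psi_u\cdot\big(p_u'-p_u(\x)\big)\\
&+\ip{\nabla_\y\Psi_u}{\one_O-\y}+\ip{\nabla_\z\Psi_u}{p_u'\one_O-\z_u}.
\end{align*}
Convexity of $f_0$ and $F_u(\cdot,\y)$, and concavity of $p_u$, give
\begin{align*}
f_0(\x)&\le f_0(\x')-\ip{\nabla f_0(\x)}{\x'-\x},\\
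F_u(\x,\y)&\le F_u(\x',\y)-\ip{\nabla_\x F_u(\x,\y)}{\x'-\x},\\
p_u'-p_u(\x)&\le\ip{\nabla p_u(\x)}{\x'-\x}.
\end{align*}
By Lemma~\ref{lem:cert}(b), the last inequality may be multiplied by $\partial_p\Psi_u$. Sum Lemma~\ref{lem:cert}(c) over $u$, add $f_0(\x)$, and substitute these bounds. By the definition \eqref{eq:field} of $D$, we obtain
\[
f(\x,O)\le f_0(\x')+\lambda\sum_{u=1}^mf_u(\x',O)+\mu\sum_{u=1}^mF_u(\x',\y)+\ip{D(\xi)}{\xi(\x',O)-\xi}.
\]
Since $f_0\ge0$ and $\lambda+\mu\ge1$, the first three terms add up to at most $\lambda f(\x',O)+\mu F(\x',\y)$. Both $f(\x',O)$ and $F(\x',\y)$ are at most $\bar\phi(\x')$, the latter by \eqref{eq:pipage}. Finally, $\lambda+\mu=1/\alpha(\T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
We first check the two constants. Each of the vectors $\y,\z_1,\dots,\z_m$ is non-negative with squared norm at most $k$. So $\Z$ has diameter at most $\Delta$.

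In every sample, coordinate $i$ of the estimates of $\nabla_\y\Psi_u$ and $\nabla_\z\Psi_u$ has absolute value at most $f_u(\x,\{i\})$. The estimate of $\partial_p\Psi_u$ has absolute value at most $f_u(\x,V)$. Each of these bounds sums over $u$ to at most $B$. Since $\mu\le e/(e-1)<2$,
\[
\|\hat D_t\|\le M+\mu M+\mu BL+\mu B\sqrt{2n}\le G.
\]

Projections are nonexpansive. Hence for every $\xi'\in\Z$,
\[
2\gamma\ip{\hat D_t}{\xi'-\xi_t}\le\|\xi_t-\xi'\|^2-\|\xi_{t+1}-\xi'\|^2+\gamma^2G^2.
\]
Summing over $t$ gives $\sum_t\ip{\hat D_t}{\xi'-\xi_t}\le\Delta G\sqrt T$. Put $\zeta_t=D(\xi_t)-\hat D_t$. Then, simultaneously for all $\xi'\in\Z$,
\[
\sum_{t=1}^T\ip{D(\xi_t)}{\xi'-\xi_t}\le W:=\Delta G\sqrt T+\Delta\Big\|\sum_{t=1}^T\zeta_t\Big\|+\Big|\sum_{t=1}^T\ip{\zeta_t}{\xi_1-\xi_t}\Big|.
\]
The $\zeta_t$ are martingale differences with $\E\|\zeta_t\|^2\le G^2$. By orthogonality and the Cauchy--Schwarz inequality, each of the last two terms has expectation at most $\Delta G\sqrt T$. Thus $\E W\le3\Delta G\sqrt T$.

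Let $\x^*$ minimize $\bar\phi$, and let $O\in\I$ be a best response to $\x_{sol}$. The set $O$ depends on the whole run, which is allowed because the bound $W$ holds for all $\xi'$ at once. Convexity and Lemma~\ref{lem:linear}, with $\xi'=\xi(\x^*,O)$, give
\[
\bar\phi(\x_{sol})=f(\x_{sol},O)\le\frac1T\sum_{t=1}^Tf(\x_t,O)\le\frac{\OPT}{\alpha(\T)}+\frac WT.
\]
Since $W\ge0$ and $\alpha(\T)\le1$, we conclude that
\[
\E\Big[\big(\alpha(\T)\,\bar\phi(\x_{sol})-\OPT\big)_+\Big]\le\frac{\E W}{T}\le\frac{3\Delta G}{\sqrt T}\le\epsilon.\qedhere
\]
\end{proof}

\end{document}
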